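# Expressive Completeness for Epistemic Skills: What Knowing and Forgetting Can Define

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the expressive power of Liang and Wáng's logic of epistemic skills. We compare it with a classical language that has first-order quantifiers over worlds and second-order quantifiers over sets of skills. Without common knowledge, the logic expresses exactly the bisimulation-invariant properties of the *pointwise* fragment, in which each skill quantifier has at most one free world variable in its scope. Common knowledge corresponds to a reachability quantifier. Adding instead operators that store and revisit worlds yields all invariant properties of the classical language, a strictly larger class. The results hold over all models and over finite models, provided that either updates use arbitrary skill sets, or both updates and the agents' skill sets are finite. Exactly 112 of the 2048 skill languages express every invariant pointwise property: those with distributed knowledge, field knowledge, arbitrary upskilling, arbitrary downskilling and an update that names a skill set. The first four operators already define learning by union, intersection and difference.

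## 1 Introduction

The expressive power of basic modal logic has an exact description. By van Benthem's theorem [4], it is the bisimulation-invariant fragment of first-order logic, and Rosen [15] proved that this remains true over finite models. Such a theorem explains a choice of operators and tells us which further operators would be redundant. For epistemic logics that quantify over updates, such as the logic of knowability in [3], expressive power is usually studied by comparing one modal language with another.

Liang and Wáng [10, 11] explain knowing and forgetting through the gain and loss of *epistemic skills*. They introduce four forms of group knowledge, four updates and three quantifiers over updates, which give 2048 languages. At the end of [10] they propose more: an agent might add another agent's skills to her own, keep only the shared ones, or discard them, and such learning might be quantified over. Any operation on skill sets suggests another modality. This raises two questions. Is some finite list of operators complete? If so, which operators must it contain?

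The closest work on these models compares the expressive power of the static languages [12]. Characterization theorems are known for modal logic with converse and global modalities [13], for hybrid logic [2], for common knowledge [6], for inquisitive modal logic [7], and for modalities with implicit quantification over their indices [14]. None of these covers quantification over sets of indices. The difficulty is that no formula can ask directly whether an agent has a skill. It can only observe what she knows, whereas a second-order formula can compare skill sets and count their members.

We show that distributed and field knowledge, together with arbitrary upskilling and downskilling, define inclusion between skill sets, up to sets that make no difference to the knowledge under discussion. Under either of the two semantics fixed in Section 2.2, this leads to the following results.

- The language without common knowledge is the invariant part of pointwise second-order logic. There are corresponding characterizations for the full language and for unrestricted second-order quantification over skills (Theorem 16).
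- Every pointwise definable skill update that respects bisimulation is already expressible (Corollary 17). For the proposed learning modalities we give an explicit translation (Theorem 10).
- Each of the four operators is needed, even when all the others are present. This determines the complete languages exactly (Theorem 19).

Several ingredients are borrowed. Our treatment of quantifiers over worlds adapts Otto's locally acyclic covers [13], and the counting in Section 3.3 is in the style of Feferman and Vaught [8]. The pointwise restriction has an analogue in first-order temporal logic [9]. The proof that it is necessary adapts the communication argument of [1]. The storage operators go back to Vlach [16], and safety for bisimulation to van Benthem [5].

Section 2 presents the modal and classical languages and the notion of bisimulation. Section 3 proves the characterizations and establishes their limits. Section 4 discusses what remains open.

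## 2 Logics

We fix countably infinite sets $\mathsf P$ of atoms, $\mathsf A$ of agents and $\mathsf S$ of skills.

### 2.1 Syntax

The full language $\mathcal L_{\rm full}$ of [10] is given by

$$
\begin{aligned}
\varphi::={}&p\mid\neg\varphi\mid(\varphi\to\varphi)\mid K_a\varphi\mid C_G\varphi\mid D_G\varphi\mid E_G\varphi\mid F_G\varphi\mid{}\\
&(+_S)_a\varphi\mid(-_S)_a\varphi\mid(=_S)_a\varphi\mid(\equiv_b)_a\varphi\mid\boxplus_a\varphi\mid\boxminus_a\varphi\mid\Box_a\varphi .
\end{aligned}
$$

Here $G$ is a finite nonempty group, and $S$ is a skill set, called a *constant*. A *skill language* has the Boolean connectives, the operators $K_a$, and any selection of the other eleven families. We call it **ample** if it contains $D,F,\boxplus,\boxminus$ and at least one of $+,-,=$. Hats denote dual operators.

The language $\mathcal L^\downarrow$ extends $\mathcal L$ by ${\downarrow_x}\varphi$ and $@_x\varphi$, where $x$ is a *register*. There is no atom that tests a register. When a formula of $\mathcal L^\downarrow$ defines a property, each $@_x$ must lie in the scope of a $\downarrow_x$.

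### 2.2 Semantics

A *model* $(W,E,C,\beta)$ has a nonempty set $W$, a symmetric labelling $E:W^2\to\wp(\mathsf S)$, a capability function $C:\mathsf A\to\wp(\mathsf S)$ and a valuation $\beta$. It satisfies *positivity*: $E(w,u)=\mathsf S$ implies $w=u$. We treat two readings, each with a family $\mathcal I$ of *admissible* sets.

- In the **finite reading**, $\mathcal I$ consists of the finite sets. Updates use finite nonempty sets, as in [10].
- In the **unrestricted reading**, $\mathcal I=\wp(\mathsf S)$. Updates use arbitrary sets, as in [11].

Throughout, *every $C(a)$ is admissible*. This is no restriction in the second reading. In the first, it excludes the infinite capabilities that [10] allows, and Proposition 21 explains why. Labels may be infinite in both readings.

A model determines relations $R_X=\{(w,u):X\subseteq E(w,u)\}$. It will be convenient to specify such relations directly.

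**Definition 1.** A *structure* is a tuple $(W,(R_X)_{X\in\mathcal I},C,\beta)$ in which each $R_X$ is symmetric, $R_\emptyset=W^2$, and $X\subseteq Y$ implies $R_Y\subseteq R_X$. In the unrestricted reading, $R_{\mathsf S}$ must be contained in the identity. A structure is *finite* if $W$ is finite and only finitely many $X$ have $R_X\ne\emptyset$.

Thus a model is finite when its domain and its labels are finite.

For $T\subseteq W$, put $[X]T=\{w:R_X(w)\subseteq T\}$. This set grows with $X$. Let $[X_1,\dots,X_n]^+T$ be the set of worlds from which every nonempty path along $\bigcup_iR_{X_i}$ ends in $T$. It is the greatest fixed point of $Q\mapsto\bigcap_i[X_i](T\cap Q)$.

Write $[\![\varphi]\!]_C$ for the set of worlds where $\varphi$ holds under $C$. If this set is $T$, then $K_a\varphi$, $D_G\varphi$, $F_G\varphi$ and $C_G\varphi$ define, respectively,

$$
[C(a)]T,\qquad \Big[\bigcup_{a\in G}C(a)\Big]T,\qquad \Big[\bigcap_{a\in G}C(a)\Big]T,\qquad [(C(a))_{a\in G}]^+T .
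$$

The formula $E_G\varphi$ means $\bigwedge_{a\in G}K_a\varphi$. The four updates replace $C(a)$ by $C(a)\cup S$, $C(a)\setminus S$, $S$ and $C(b)$. The operators $\boxplus_a,\boxminus_a,\Box_a$ quantify universally over $S$ in the first three updates.

The operator $\downarrow_x$ stores the current world in $x$, and $@_x$ moves evaluation to the stored world. We regard register contents as part of $C$. A *truth set of $\varphi$* in a structure is any set $[\![\varphi]\!]_{C'}$, where $C'$ need not be the structure's own capability function.

In both readings, $\boxminus_a$ ranges over all subsets of $C(a)$. The operator $\boxplus_a$ ranges over its admissible supersets, omitting $\emptyset$ in the finite reading. Hence

$$\forall_a\varphi:=\boxplus_a\boxminus_a\varphi$$

ranges over all of $\mathcal I$. Its dual is $\exists_a$. Since $R_\emptyset=W^2$, the formula $\mathsf U\varphi:=\forall_cK_c\varphi$, with $c$ fresh, says that $\varphi$ holds at every world.

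### 2.3 A second-order language

We use agents as variables over $\mathcal I$. A *term* $t$ is an agent or an admissible constant. The language $\mathrm{MSO}$ is

$$\alpha::=p(x)\mid x=y\mid R_t(x,y)\mid t\subseteq t'\mid\neg\alpha\mid(\alpha\to\alpha)\mid\exists x\,\alpha\mid\exists a\,\alpha ,$$

where $x,y$ range over worlds and free agents are interpreted by $C$. Singletons are definable, so this language can also quantify over individual skills and test whether $s\in E(x,y)$.

The **pointwise fragment** $\mathrm{MSO}_1$ permits $\exists a\,\alpha$ only when $\alpha$ has at most one free world variable. Quantification over worlds is unrestricted, as is the number of set variables.

The language $\mathrm{MSO}_1^+$ adds to $\mathrm{MSO}_1$ the construct $\forall y(x\leadsto_Gy\to\alpha)$. Here $y$ differs from $x$, the formula $\alpha$ has no free world variable other than $y$, and $\leadsto_G$ is the transitive closure of $\bigcup_{a\in G}R_{C(a)}$.

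We also use an auxiliary modal language $\mathcal H$, built from atoms $p$ and $t\subseteq t'$ by Boolean connectives, $K_a$ and $\exists_a$. Adding common knowledge gives $\mathcal H_C$, and adding registers gives $\mathcal H^\downarrow$. Inclusion and quantification define $\emptyset$, unions, intersections and differences. So $\mathcal L_{\rm full}$ translates into $\mathcal H_C$, and we may write $K_\emptyset$ in $\mathcal H$.

### 2.4 Bisimulations and covers

A bisimulation must match skill sets as well as worlds.

**Definition 2.** Let $\Sigma\subseteq\mathcal I$ be finite. A *$\Sigma$-bisimulation* between structures $M,M'$ consists of a nonempty $Z\subseteq W\times W'$ and a relation ${\approx}\subseteq\mathcal I\times\mathcal I$ such that:

1. Every admissible set has a partner under $\approx$, in each direction. In the finite reading, every nonempty set has a nonempty partner.
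2. If $X\approx X'$ and $Y\approx Y'$, then $X\cup Y\approx X'\cup Y'$ and $X\setminus Y\approx X'\setminus Y'$.
3. $S\approx S$ for $S\in\Sigma$, and $C(a)\approx C'(a)$ for all $a$.
4. Whenever $X\approx X'$, the relation $Z$ is an ordinary bisimulation between $(W,R_X,\beta)$ and $(W',R'_{X'},\beta')$.

A property of pointed models is *invariant* over a class if, for some finite $\Sigma$, it is preserved by all $\Sigma$-bisimulations within that class.

It follows that $\approx$ respects intersections and that $\emptyset\approx\emptyset$. In particular, $Z$ is total in both directions.

**Lemma 3.** *Formulas of $\mathcal L_{\rm full}^\downarrow$ with constants in $\Sigma$ are preserved by $\Sigma$-bisimulations. The language $\mathcal L_{\rm full}$ translates into $\mathrm{MSO}_1^+$. If $\mathcal L$ lacks common knowledge, then $\mathcal L$ translates into $\mathrm{MSO}_1$ and $\mathcal L^\downarrow$ into $\mathrm{MSO}$.*

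*Proof.* Preservation follows by induction, for all $\approx$-related capabilities and $Z$-related register contents. Conditions 1–3 handle the updates and quantifiers, and conditions 2 and 4 handle knowledge. For the translations, write out the truth conditions, using a quantified set variable for each intersection or updated capability. Without registers, the current world is the only free world variable below such a quantifier. ∎

Formulas of $\mathcal H_C$ and $\mathcal H^\downarrow$ are likewise preserved when $\approx$ is the identity.

**Lemma 4.** *For every structure $M$ and $m\ge3$ there are a model $M^*$, finite if $M$ is finite, and a map $\pi:W^*\to W$ with these properties.*

1. *The graph of $\pi$ and the identity on $\mathcal I$ form a $\Sigma$-bisimulation, for every $\Sigma$.*
2. *All labels are admissible, and each $E^*(v,v)$ is $\emptyset$ or $\mathsf S$.*
3. *The graph of distinct pairs with nonempty labels has no cycle of length at most $m$. Each fibre of $\pi$ meets at least $m$ of its components.*
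4. *If $\pi(v)R_Xu$ and $X\notin\{\emptyset,\mathsf S\}$, then $v$ has at least $m$ neighbours $v'$ with $\pi(v')=u$ and $E^*(v,v')=X$.*

*Proof.* Take a generator $e=(w,X,u,i)$ whenever $wR_Xu$, $X\notin\{\emptyset,\mathsf S\}$ and $1\le i\le m$. Let $\Gamma$ be a group on these generators in which no nonempty reduced word of length at most $m$ is the identity. The free group will do. If $M$ is finite, residual finiteness of free groups supplies a finite such $\Gamma$.

Put $W^*=W\times\Gamma\times\{1,\dots,m\}$ and let $\pi$ be the first projection. Keep $C$ and pull back $\beta$. For each generator $e=(w,X,u,i)$ and all $g,j$, join $(w,g,j)$ to $(u,ge,j)$ by an edge labelled $X$. In the unrestricted reading, put $E^*(v,v)=\mathsf S$ when $\pi(v)R_{\mathsf S}\pi(v)$. All other labels are empty.

Distinct edges between the same worlds, or a short cycle, would give a short reduced word equal to the identity. So the labelling is well defined, and positivity and properties 2–4 hold. The forth condition in property 1 follows from Definition 1. The back condition is trivial for $\emptyset$, is provided by the loops for $\mathsf S$, and otherwise follows from property 4. ∎

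We call such a model an *$m$-cover*. Covers allow us to construct structures and then replace them by models.

## 3 Expressive Power

### 3.1 Inclusion between skill sets is definable

Let $\mathcal L$ contain $D,F,\boxplus,\boxminus$, possibly with registers. Fix a structure and a finite set $\Theta\subseteq\mathcal L$.

**Definition 5.** A *test* is a truth set of a member of $\Theta$. An admissible set $A$ is *negligible* if $[Q\cup A]T=[Q]T$ for every admissible $Q$ and every test $T$. Write $X\sqsubseteq Y$ if $X\setminus Y$ is negligible, and $X\simeq Y$ if $X\sqsubseteq Y\sqsubseteq X$. A skill $s$ is *idle* if $\{s\}$ is negligible.

Negligible sets are closed under subsets and finite unions. Hence $\simeq$ respects union, intersection and difference, and $\mathcal I/{\simeq}$ is ordered by $\sqsubseteq$. If $X\simeq Y$, then $[X]T=[X\cup Y]T=[Y]T$ for each test $T$.

Distributed and field knowledge provide two coarser comparisons. With $Q$ ranging over admissible sets and $T$ over tests, put

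$$
\begin{aligned}
X\sim_\cup Y&\iff [X\cup Q]T=[Y\cup Q]T\text{ for all }Q,T,\\
X\sim_\cap Y&\iff [X\cap Q]T=[Y\cap Q]T\text{ for all }Q,T.
\end{aligned}
$$

The central observation is that they can be combined to recover $\sqsubseteq$.

**Lemma 6.** *$X\sqsubseteq Y$ if and only if both of the following hold, with all sets admissible.*

- *(i) For every $X'\subseteq X$ there is $Y'\subseteq Y$ with $X'\sim_\cup Y'$.*
- *(ii) For every $Y'\supseteq Y$ there is $X'\supseteq X$ with $X'\sim_\cap Y'$.*

*Proof.* Suppose $X\sqsubseteq Y$. Take $Y'=X'\cap Y$ in (i) and $X'=Y'\cup X$ in (ii). In each case $X'\simeq Y'$, which suffices.

Conversely, assume (i) and (ii), and let $A=X\setminus Y$. Fix a test $T$ and a world $w$, and write $f(Q)$ for the monotone condition $w\in[Q]T$. We must show that $f(Q\cup A)$ implies $f(Q)$. Replacing $Q$ by $Q\setminus A$, we may assume $Q\cap A=\emptyset$.

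By (i), choose $B\subseteq Y$ with $A\sim_\cup B$. Put $Y'=Y\cup Q$, and by (ii) choose $X'\supseteq X$ with $X'\sim_\cap Y'$. Then

$$
\begin{aligned}
f(Q\cup A)&\Rightarrow f(Q\cup B)&&(A\sim_\cup B)\\
&\Rightarrow f(X'\cap(Q\cup B))&&(Q\cup B\subseteq Y',\ X'\sim_\cap Y')\\
&\Rightarrow f((X'\cap Q)\cup B)&&(\text{monotonicity})\\
&\Rightarrow f(X'\cap(Q\cup A))&&(A\sim_\cup B,\ A\subseteq X')\\
&\Rightarrow f(Y'\cap(Q\cup A))&&(X'\sim_\cap Y').
\end{aligned}
$$

Since $Y'$ contains $Q$ and is disjoint from $A$, the last condition is $f(Q)$. ∎

**Lemma 7.** *Every first-order statement about $(\mathcal I/{\simeq},\sqsubseteq)$, with agents as variables, is expressed by a formula of $\mathcal L$, uniformly in the structure. If $\mathcal L$ is ample, the statement may also contain constants.*

*Proof.* Rename the agents $\bar z$ of $\Theta$ so that they differ from three distinct agents $a,b,c$. This does not change the tests. Let $x_1,\dots,x_r$ be the registers in $\Theta$, if there are any. Then $C(a)\sim_\cup C(b)$ is expressed by

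$$\bigwedge_{\theta\in\Theta}\forall_{\bar z}\,\forall_c\,\mathsf U{\downarrow_{x_1}}\cdots\mathsf U{\downarrow_{x_r}}\,\mathsf U\big(D_{\{a,c\}}\theta\leftrightarrow D_{\{b,c\}}\theta\big).$$

Replacing $D$ by $F$ expresses $\sim_\cap$. Put $\boxplus'_a\chi:=\chi\wedge\boxplus_a\chi$. By Lemma 6, $a\sqsubseteq b$ is expressed by

$$\boxminus_a\widehat{\boxminus}_b(a\sim_\cup b)\ \wedge\ \boxplus'_b\neg\boxplus'_a\neg(a\sim_\cap b).$$

Quantifiers over the quotient are expressed by $\forall_a$. In particular, $\mathrm{zero}(a):=\forall_d(a\sqsubseteq d)$ says $a\simeq\emptyset$. For a nonempty constant $S$, each of

$$(=_S)_c(a\simeq c),\qquad \exists_c\big(\mathrm{zero}(c)\wedge(+_S)_c(a\simeq c)\big),\qquad \forall_c\big(c\sqsubseteq a\leftrightarrow(-_S)_c\,\mathrm{zero}(c)\big)$$

says $a\simeq S$. ∎

**Definition 8.** The set $\Theta$ is *adequate* for a modal formula $\chi$ in a structure if the following hold whenever $T$ is a truth set of $\psi$.

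- If $\chi$ applies $K$, $D$, $E$ or $F$ to $\psi$, then $X\simeq Y$ implies $[X]T=[Y]T$.
- If $C_G\psi$ occurs in $\chi$, and $X_i\simeq Y_i$ for $1\le i\le|G|$, then $[\bar X]^+T=[\bar Y]^+T$.

Enlarging $\Theta$ preserves adequacy. For $\chi\in\mathcal L$, let $\arg(\chi)$ contain each $\psi$ of the first kind. For each subformula $C_G\psi$, let it also contain $\psi\wedge C_{G'}\psi$, where $G'$ is a fresh group of size $|G|$.

**Lemma 9.** *For $\chi\in\mathcal L$, the set $\arg(\chi)$ is adequate for $\chi$ in every structure.*

*Proof.* The first condition holds because $T$ is a test. For the second, put $Q=[\bar X]^+T$. As $G'$ is fresh, $T\cap Q$ is a test. Hence

$$Q=\bigcap_i[X_i](T\cap Q)=\bigcap_i[Y_i](T\cap Q).$$

So $Q\subseteq[\bar Y]^+T$, and the converse is symmetric. ∎

The modalities $(\cup_b)_a$, $(\cap_b)_a$ and $(\setminus_b)_a$ proposed in [10] replace $C(a)$ by its union, intersection or difference with $C(b)$. We can now eliminate them.

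**Theorem 10.** *In either reading, let $\mathcal L$ be a skill language containing $D,F,\boxplus,\boxminus$. Its extension by $\equiv$, $\cup$, $\cap$ and $\setminus$ has a computable truth-preserving translation into $\mathcal L$.*

*Proof.* Eliminate the new operators from the inside out. Let $\chi\in\mathcal L$ and $\Theta=\arg(\chi)$. By Lemma 9 and induction on subformulas, replacing capabilities by $\simeq$-equivalent ones does not change the truth of $\chi$. In the update and quantifier steps, use the same set $S$ on both sides. Therefore, for fresh $c$,

$$(\cup_b)_a\chi\quad\text{is equivalent to}\quad\exists_c\big(c\simeq a\cup b\ \wedge\ \chi[c/a]\big).$$

The first conjunct is first-order definable in the quotient, so Lemma 7 applies. The other three operators are treated in the same way. ∎

Repeated learning within a finite group produces only finitely many tuples of Boolean combinations of the original capabilities. The quantifier "after every sequence of learning steps within $G$" is thus a finite conjunction, and it is expressible too.

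### 3.2 From quantifiers over worlds to modalities

We first prove a lemma about labelled graphs, following the method of [13].

A *labelled graph* has a sort of points and a sort of labels. It has unary predicates on points, and relations and constants on labels, including a constant $0$. A symmetric function $\lambda$ assigns labels to pairs of points, with $\lambda(x,x)=0$. Two points are adjacent when their label is not $0$.

A labelled graph is *$m$-rich* if it has no cycle of length at most $m$, and there is an equivalence relation $\sim$ on points, respecting the unary predicates, such that:

- if $v\sim v'$ and $\lambda(v,u)=\ell\ne0$, then at least $m$ points $u'\sim u$ satisfy $\lambda(v',u')=\ell$;
- every $\sim$-class meets at least $m$ components.

*Step formulas* are built from the unary predicates and from atomic formulas on label variables and constants. They use Boolean connectives, quantifiers of both sorts, and the *step quantifier*

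$$\exists y\,(\lambda(x,y)=\ell\wedge\ell\ne0\wedge\theta),$$

where $y$ differs from $x$. They make no other use of $\lambda$ and contain no equality of points.

**Lemma 11.** *For every first-order formula $\alpha(x,\bar\ell)$ with one free point variable, there are $m$ and a step formula $\theta(x,\bar\ell)$ equivalent to it in all $m$-rich labelled graphs.*

*Proof.* Let $\mathbf T$ be the theory of acyclic labelled graphs with the following axioms, for all $n$ and all step formulas $\theta(y)$ with parameters.

- If a point has an $\ell$-neighbour satisfying $\theta$, where $\ell\ne0$, then it has at least $n$.
- If some point satisfies $\theta$, then $n$ points at pairwise distance greater than $n$ do.

By induction, step formulas cannot distinguish $\sim$-equivalent arguments in a rich graph. So each finite part of $\mathbf T$ holds in all $m$-rich graphs once $m$ is large.

Take two $\omega$-saturated models of $\mathbf T$. Call a pair of finite tuples, one from each and without repeated points, *matched* if:

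- they satisfy the same step formulas;
- the points of each tuple that lie in any one component form a connected set;
- corresponding pairs of points either both have label $0$, or have labels that occur in corresponding positions of the tuples.

Matched tuples satisfy the same atomic formulas. We show that they form a back-and-forth system.

A new label can be matched by saturation, since step formulas are closed under label quantification.

Suppose a new point $u$ is adjacent to a point $v$ of the tuple. First match the label $\lambda(v,u)$. The step quantifier, the first axiom scheme and saturation give a new neighbour of the partner of $v$, with the matching label and the same step type over the tuple. By acyclicity and connectedness, neither new point is adjacent to another point of its tuple. Repeating this along a path handles every point in a component already met.

If $u$ lies in a new component, the second scheme and saturation give a point of the same step type at infinite distance from the other tuple. Indeed, among more than $k$ points at pairwise distance greater than $2n$, one has distance greater than $n$ from any $k$ given points.

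It follows that, in models of $\mathbf T$, the step type of $(x,\bar\ell)$ determines its first-order type. By compactness, $\alpha$ is equivalent to a step formula modulo a finite part of $\mathbf T$. ∎

**Lemma 12.** *Let $\alpha(x)$ belong to $\mathrm{MSO}_1$, $\mathrm{MSO}_1^+$ or $\mathrm{MSO}$. There are $m$ and a formula of $\mathcal H$, $\mathcal H_C$ or $\mathcal H^\downarrow$, respectively, that is equivalent to $\alpha$ on all $m$-covers, under all capability functions.*

*Proof.* Let $\mathrm{loop}(v)$ mean $E^*(v,v)=\mathsf S$. On covers it is defined by $\forall_c\hat K_c\top$ in the unrestricted reading, and by $\bot$ in the finite reading. By Lemma 4, if $T$ is a union of fibres and $X$ is admissible and nonempty, then

$$v\text{ has a neighbour in }T\text{ with label exactly }X\iff X\ne\mathsf S\text{ and }R_X(v)\cap T\ne\emptyset.\tag{1}$$

The conditions $X\neq\emptyset$ and $X\ne\mathsf S$ are definable in $\mathcal H$ without constants.

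*The case of $\mathrm{MSO}$.* View the cover as a labelled graph with label sort $(\mathcal I,\subseteq)$, with $0=\emptyset$, and with $\lambda=E^*$ off the diagonal. Its fibres witness that it is $m$-rich. Moreover, $R_t(x,y)$ is equivalent to $t\subseteq\lambda(x,y)\vee(x=y\wedge\mathrm{loop}(x))$.

Apply Lemma 11. In the resulting step formula, translate a unary predicate $P(x)$ by $@_xP$, and a plain point quantifier by $\hat K_\emptyset{\downarrow_y}$. By (1), a step quantifier with label $c$ becomes

$$c\ne\emptyset\ \wedge\ c\ne\mathsf S\ \wedge\ @_x\hat K_c{\downarrow_y}\theta.$$

A constant label can first be named by a quantified agent. Finally, prefix $\downarrow_x$.

*The pointwise cases.* Use induction on the nesting of skill quantifiers and reachability constructs. Each outermost such subformula has a body with at most one free world variable. It therefore has a modal equivalent, obtained from the induction hypothesis by applying $\exists_a$ or $C_G$.

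Treat these subformulas and the inclusion atoms as unary predicates. They are constant on fibres. What remains is a first-order formula in unary predicates and finitely many relations $R_{t_1},\dots,R_{t_k}$.

For the current capabilities, put

$$\mathrm{col}(Y)=\{i:t_i\subseteq Y\},\qquad\Lambda=\{\mathrm{col}(Y):Y\in\mathcal I,\ Y\ne\mathsf S\},\qquad 0=\mathrm{col}(\emptyset).$$

There are finitely many possibilities for $(\Lambda,0)$, each definable in $\mathcal H$, so we may fix one. Use $\Lambda$ as the label sort, name all its elements, and put $\lambda(v,u)=\mathrm{col}(E^*(v,u))$ for $v\ne u$. This graph is $m$-rich. The relation $R_{t_i}(x,y)$ holds exactly when $i\in\lambda(x,y)$, or $x=y$ and $\mathrm{loop}(x)$.

Apply Lemma 11 and expand the label quantifiers into finite disjunctions. Each subformula is then equivalent to a Boolean combination of modal formulas, each evaluated at one variable. To see this for a quantifier on $y$, use disjunctive normal form and move outside it the conjuncts that do not concern $y$. A plain quantifier becomes $\hat K_\emptyset\theta$. By (1), a step with label $\kappa\ne0$ becomes

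$$\exists_c\big(c\ne\mathsf S\wedge\mathrm{col}(c)=\kappa\wedge\hat K_c\theta\big).$$

Take the largest $m$ used in the finitely many cases. ∎

### 3.3 Eliminating idle skills

It remains to replace true inclusion by $\sqsubseteq$. A direct substitution may fail, because subformulas of an invariant formula can count idle skills. We keep track of these counts and then use invariance to fix them.

Fix a reading, and work either with all structures or with finite structures. Let $\mathcal L$ be ample, possibly with registers. In this subsection $\mathcal H$ has common knowledge or registers exactly when $\mathcal L$ does.

The *cells* of a finite family of sets are the regions of its Venn diagram in $\mathsf S$, indexed by membership patterns. Fix a finite set $\Sigma$ of constants, and let $S_0$ be the union of its finite cells.

We call the unrestricted reading over all structures the *exceptional case*. There, an infinite set of idle skills need not be negligible. Put $J=\mathsf S\setminus S_0$ in this case, and $J=\emptyset$ otherwise. Add to $\Sigma$ the set $J$ and all $\{s\}$ with $s\in S_0$. Every nonempty cell of $\Sigma$ is now infinite or a named singleton. All formulas below have their constants in $\Sigma$.

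A structure is *tame* if $R_{X\cup\{j\}}=R_X$ for all $X$ and all $j\in J$. This is automatic outside the exceptional case.

We always put $\bot$ in $\Theta$, and write $I$ for the set of idle skills. A skill $s$ with $R_{\{s\}}=\emptyset$ is then not idle, so $I$ is finite in a finite structure. Consequently,

$$\text{in a tame structure for the unrestricted reading, }J\subseteq I\text{ and }I\setminus J\text{ is finite.}\tag{2}$$

Put $\|A\|_m=\min(|A|,m)$, except that in the finite reading an infinite set has value $\infty$. We use the following *splitting property*. If $\|A\|_{2k}=\|A'\|_{2k}$ and $Y$ is admissible, then some admissible $Y'\subseteq A'$ satisfies

$$\|Y'\|_k=\|A\cap Y\|_k,\qquad\|A'\setminus Y'\|_k=\|A\setminus Y\|_k .$$

Indeed, if one part of $A$ has fewer than $k$ elements, copy its size exactly. Otherwise let $Y'$ have $k$ elements.

For a finite set $V$ of agents, the *$m$-profile of $C$ over $V$* records $\|A\cap I\|_m$ for each cell $A$ of the family consisting of $\Sigma$ and $(C(a))_{a\in V}$. There are finitely many profiles. We rename bound agents in $\mathcal H$-formulas so that none is bound twice, or is both free and bound.

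**Lemma 13.** *Suppose $\Theta$ is adequate for $\varphi\in\mathcal H$ in all tame structures. Let $V$ contain the free agents of $\varphi$ and none of its bound agents. Let $m=2^d$, where $d$ is at least its quantifier depth.*

*For each $m$-profile $\rho$ over $V$ there is $\varphi^\rho\in\mathcal L$ with the following property. In any tame structure, if $C$ has profile $\rho$, and $C'$ has the same register contents and satisfies $C'(a)\simeq C(a)$ for $a\in V$, then*

$$[\![\varphi]\!]_C=[\![\varphi^\rho]\!]_{C'} .$$

*Proof.* Use induction on $\varphi$. Put $p^\rho=p$, and let the translation commute with Boolean connectives, knowledge and register operators. Adequacy justifies the knowledge cases.

Let $(t\subseteq t')^\rho$ be $t\sqsubseteq t'$ if $\rho$ assigns $0$ to every cell within $t\setminus t'$, and $\bot$ otherwise. This is correct because a negligible set without idle members is empty.

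For $\varphi=\exists_a\psi$, write $m=2k$. Each cell over $V$ splits into a part inside $a$ and a part outside $a$. Say that a $k$-profile $\sigma$ over $V\cup\{a\}$ *refines* $\rho$ if, for each cell, its value and the values of these two parts have the form

$$\big(\|A\|_{2k},\ \|A\cap Y\|_k,\ \|A\setminus Y\|_k\big)$$

for some $A$ and some admissible $Y$.

In the unrestricted reading, let $\eta_\sigma$ say that each cell with $\sigma$-value below $k$ has negligible intersection with $J$. Lemma 7 supplies this formula. In the finite reading, let $\eta_\sigma=\top$. Define

$$\varphi^\rho=\bigvee_{\sigma\text{ refines }\rho}\exists_a(\eta_\sigma\wedge\psi^\sigma).$$

Corresponding cells for $C$ and $C'$ differ by negligible sets, so $\eta_\sigma$ does not distinguish them.

Suppose $Y$ witnesses $\varphi$ at a world under $C$. Let $\sigma$ be the profile of $C[a:=Y]$. It refines $\rho$. The formula $\eta_\sigma$ holds because $J\subseteq I$ and finite subsets of $I$ are negligible. The induction hypothesis gives $\psi^\sigma$ under $C'[a:=Y]$.

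Conversely, suppose $Y'$ witnesses the disjunct for $\sigma$ under $C'$. By the induction hypothesis, it suffices to find an admissible $Y\simeq Y'$ such that $C[a:=Y]$ has profile $\sigma$. Let $Y$ agree with $Y'$ outside $I$. We choose it separately on the idle part $A$ of each cell of $C$.

In the finite reading, use the splitting property. The total change is a finite subset of $I$, so it is negligible.

In the unrestricted reading there are three cases.

- If $\sigma$ requires fewer than $k$ elements in $A\cap Y$, then $A\cap Y'$ is negligible, by $\eta_\sigma$ and (2). Replace it by the finite set that the splitting property provides.
- If $\sigma$ requires fewer than $k$ elements in $A\setminus Y$, argue symmetrically.
- Otherwise $|A|\ge2k$. Move finitely many elements so that both parts have at least $k$.

Each change is negligible, as required. ∎

**Lemma 14.** *For every $\varphi\in\mathcal H$, some finite $\Theta\subseteq\mathcal L$ is adequate for $\varphi$ in all tame structures.*

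*Proof.* Use induction, starting with $\{\bot\}$ and taking unions at Boolean connectives. Only $O\psi$, with $O=K_a$ or $O=C_G$, needs anything further. Take a set adequate for $\psi$ and apply Lemma 13. In a tame structure, every truth set of $\psi$ is a truth set of one of the finitely many $\psi^\rho$. Add all the sets $\arg(O\psi^\rho)$ and apply Lemma 9. ∎

**Lemma 15.** *If $\varphi\in\mathcal H$ is preserved by $\Sigma$-bisimulations between the models under consideration, then it is equivalent on them to a formula of $\mathcal L$.*

*Proof.* By Lemma 4, $\varphi$ is also preserved between structures. Let $V$ be its set of free agents, and take $\Theta$, $m$ and the formulas $\varphi^\rho$ from Lemmas 14 and 13.

Let $\Theta'$ extend $\Theta$ by $\arg(\chi)$, for every $\chi\in\Theta$ and every $\chi=\varphi^\rho$. Write $I$ and $I'$ for the idle skills relative to $\Theta$ and $\Theta'$. Then $I'\subseteq I$.

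*When no skill is idle.* In the finite reading, $I'=\emptyset$ is expressed by $\boxminus_c\boxplus_c\neg\mathrm{zero}(c)$, with $\mathrm{zero}$ taken relative to $\Theta'$. When this holds, $\sqsubseteq$ for $\Theta'$ is true inclusion, and Lemma 7 translates $\varphi$ directly. By a definition by cases, we may therefore assume $I'\ne\emptyset$ in the finite reading.

*The formula.* The *record* of a structure consists of $I\cap S_0$ and the sets $(C(a)\cap S_0)\setminus I'$ for $a\in V$. There are finitely many records. Each record $r$ is defined by some $\delta_r\in\mathcal L$, by Lemma 7. Here we use that, for $s\notin I'$, membership $s\in C(a)$ is equivalent to $\{s\}\sqsubseteq C(a)$ relative to $\Theta'$.

Associate a profile $\rho_r$ with $r$. Within $S_0$, count the idle skills given by $r$, treating the recorded sets as the capabilities. Within an infinite cell of $\Sigma$, give every pattern on $V$ the value $m$. The one exception is the finite reading over all structures, where the cell outside all the sets receives $\infty$. Cells within an empty cell of $\Sigma$ receive $0$. We claim that $\varphi$ is equivalent to

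$$\varphi^*=\bigvee_r(\delta_r\wedge\varphi^{\rho_r}).$$

*Adding idle skills.* Partition each infinite cell $B$ of $\Sigma$ into a set $B_*$ and nonempty blocks $B_s$, for $s\in B$. Let $B_*$ have $m2^{|V|}$ elements when working with finite structures, and let it be infinite otherwise.

Choose an ultrafilter $\mathcal U_s$ on each $B_s$. In the exceptional case the blocks are infinite and the ultrafilters are nonprincipal. In the other cases the blocks are singletons. Put

$$
\begin{aligned}
h(X)&=(X\cap S_0)\cup\{s\notin S_0:X\cap B_s\in\mathcal U_s\},\\
g(Y)&=(Y\cap S_0)\cup\bigcup_{s\in Y\setminus S_0}B_s .
\end{aligned}
$$

Both maps preserve admissibility, and $h(g(Y))=Y$. The map $h$ preserves unions and differences, and fixes $\emptyset$, $\mathsf S$ and each member of $\Sigma$.

Let $M$ be a structure. In the exceptional case, replace its relations by $R_{h(X)}$ and its capabilities by $g(C(a))$. The result is tame, and is $\Sigma$-bisimilar to $M$ through $X\approx h(X)$. Since $\varphi$ and $\varphi^*$ are both preserved, we may assume that $M$ is tame. Let $r$ be its record.

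Choose a finite $I_0$ with $I'\cap S_0\subseteq I_0\subseteq I'$, nonempty in the finite reading. Put

$$X^\circ=\begin{cases}\emptyset&\text{if }X\subseteq I_0,\\ X\cup I_0&\text{otherwise.}\end{cases}$$

This map is monotone, fixes $\emptyset$ and $\mathsf S$, and depends only on $X\setminus I_0$. Let $M_1$ be $M$ with relations $R^1_X=R_{X^\circ}$.

The sets $X$ and $X^\circ$ are $\simeq$-equivalent relative to $\Theta'$. By adequacy and induction on subformulas, $\varphi$, all $\varphi^\rho$ and all members of $\Theta$ have the same truth sets in $M$ and $M_1$, under every capability function.

Next choose finite sets $Q_a\subseteq\bigcup_BB_*$, for $a\in V$, such that each $B_*$ contains at least $m$ skills of every membership pattern. Put $Q_a=\emptyset$ for other agents. Define $M_2$ by

$$R^2_X=R^1_{h(X)},\qquad C^2(a)=g(C(a)\setminus I_0)\cup Q_a .$$

The structure $M_2$ is tame. When we work with finite structures, $M_1$ and $M_2$ are finite, because $h$ and $X\mapsto X^\circ$ are then finite-to-one.

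The identity on worlds, together with

$$X\approx Y\iff h(X)\setminus I_0=Y\setminus I_0,$$

is a $\Sigma$-bisimulation from $M_2$ to $M_1$. In the finite reading, nonempty $X$ and $Y$ have the nonempty partners $h(X)\cup I_0$ and $g(Y)$.

*The profile.* The three structures have the same tests for $\Theta$. For each such test $T$, the set $[X]T$ in $M_2$ equals $[h(X)]T$ in $M$. As $h$ is onto, $A$ is negligible in $M_2$ exactly when $h(A)$ is negligible in $M$.

So every skill in a set $B_*$ is idle in $M_2$, and its idle skills in $S_0$ are $I\cap S_0$. Also $C^2(a)\cap S_0=(C(a)\cap S_0)\setminus I'$. In the finite reading, only the cell outside all the sets can be infinite. Its idle part is infinite if $B_*$ is infinite, and finite if $M_2$ is finite. Hence $C^2$ has profile $\rho_r$.

By Lemma 13, $\varphi$ and $\varphi^{\rho_r}$ agree in $M_2$. Each has the same truth set in $M_2$, $M_1$ and $M$. They therefore agree in $M$, which proves the claim. ∎

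### 3.4 Expressive completeness

**Theorem 16.** *Fix either reading. Work over all models, or over all finite models, with admissible capabilities. Let $\mathcal L$ be an ample skill language.*

1. *If $\mathcal L$ lacks common knowledge, it defines exactly the invariant properties definable in $\mathrm{MSO}_1$.*
2. *If $\mathcal L$ has common knowledge, it defines exactly the invariant properties definable in $\mathrm{MSO}_1^+$. This applies to $\mathcal L_{\rm full}$.*
3. *If $\mathcal L$ lacks common knowledge, $\mathcal L^\downarrow$ defines exactly the invariant properties definable in $\mathrm{MSO}$.*

*Proof.* One direction is Lemma 3. For the other, let $\alpha(x)$ be invariant, and take $m$ and $\varphi$ from Lemma 12. For a model $M$ in the class, take an $m$-cover $M^*$ in the class and a world $v$ over $w$. Then

$$M\models\alpha(w)\iff M^*\models\alpha(v)\iff M^*,v\models\varphi\iff M,w\models\varphi .$$

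Thus $\varphi$ is equivalent to $\alpha$ and is invariant. Enlarging $\Sigma$ preserves invariance, so Lemma 15 applies. ∎

A formula $\upsilon(x,\bar b)$ of $\mathrm{MSO}_1$ describes an update of agents $\bar a$: at world $x$, their skill sets may be replaced by any values $\bar b$ satisfying it. Let $[\upsilon]\varphi$ say that $\varphi$ holds after every such replacement. Call the update *safe* if, for some $\Sigma$, every $\Sigma$-bisimulation matches each outcome at a world with a $\approx$-related outcome at any $Z$-related world, in both directions.

**Corollary 17.** *In the settings of Theorem 16, every ample skill language is closed, up to equivalence, under $[\upsilon]$ for every safe update $\upsilon\in\mathrm{MSO}_1$.*

*Proof.* The translation of $[\upsilon]\varphi$ is pointwise, and it is invariant by safety and Lemma 3. ∎

An example in the finite reading is *minimal forgetting*: agent $a$ keeps a maximal subset of her skills under which $\neg K_a\psi$ holds. To check safety, match an outcome $Y$ with a maximal partner $Y'\subseteq C'(a)$. Any set $Y'_1$ between $Y'$ and $C'(a)$ has a partner between $Y$ and $C(a)$. If $Y'_1$ makes $\neg K_a\psi$ true, that partner must be $Y$, and so $Y'_1=Y'$.

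### 3.5 The complete languages: exactly the ample ones

Take $\Theta=\{\bot\}$. Let $\gamma$ say that the class of $C(a)$ in $\mathcal I/{\simeq}$ is neither zero nor an atom. By Lemma 7, $\gamma$ can be written using $D,F,\boxplus,\boxminus$.

If $\Delta$ is a downward closed family with $\emptyset\in\Delta$ and $\mathsf S\notin\Delta$, let $M_\Delta$ be the one-world structure in which $R_X\ne\emptyset$ exactly when $X\in\Delta$.

**Lemma 18.** *In either reading, no formula of $\mathcal L_{\rm full}^\downarrow$ that omits one of $D,F,\boxplus,\boxminus$ is equivalent to $\gamma$ over finite models.*

*Proof.* Given such a formula, choose distinct skills $s,s',t$ in one cell of its constants. Put $P=\{s,s'\}$ and

$$\Delta_1=\wp(P)\cup\{\{t\}\},\qquad\Delta_2=\{\emptyset,\{s\},\{s'\}\}.$$

In both $M_{\Delta_1}$ and $M_{\Delta_2}$, no skill is idle: each skill, added to a suitable member of the family, produces a nonmember. So $\gamma$ says $|C(a)|\ge2$.

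Define four equivalence relations. Each requires $X\setminus P=Y\setminus P$, together with the condition in the table.

| Omitted | Family | Relation | Two values of $C(a)$ |
|---|---|---|---|
| $F$ | $\Delta_1$ | $X\sim_1Y$: both meet $P$, or neither does | $\{s\},\ \{s,s'\}$ |
| $\boxplus$ | $\Delta_1$ | $X\sim_2Y$: $X=Y$, or $X\sim_1Y$ and $t\notin X$ | $\{s\},\ \{s,s'\}$ |
| $D$ | $\Delta_2$ | $X\sim_3Y$: both include $P$, or neither does | $\{t\},\ \{s,t\}$ |
| $\boxminus$ | $\Delta_2$ | $X\sim_4Y$: $X=Y$, or $X\sim_3Y$ and $t\in X$ | $\{t\},\ \{s,t\}$ |

In each row the two values are related, and $\gamma$ separates them. We show by induction that related capability functions agree on all subformulas of the given formula.

*Knowledge.* Membership in $\Delta_1$ respects $\sim_1$, and membership in $\Delta_2$ respects $\sim_3$. This handles $K$, $E$ and $C$. The relation $\sim_1$ respects unions, which handles $D$ in the first two rows. The relation $\sim_3$ respects intersections, which handles $F$ in the last two.

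For $F$ in the second row, suppose some corresponding arguments differ. Both intersections then omit $t$ and agree outside $P$. Such a set belongs to $\Delta_1$ exactly when it is contained in $P$. For $D$ in the fourth row, if some arguments differ, both unions contain $t$ and lie outside $\Delta_2$.

*Updates.* A constant contains all of $s,s',t$ or none of them. Adding or removing it therefore makes related sets equal, or leaves their intersections with $\{s,s',t\}$ unchanged. The cases of $=$, $\equiv$ and $\Box$ are immediate. Registers have no effect in a one-world structure.

*Upskilling and downskilling.* Let $X\sim_1Y$.

- Answer $X'\supseteq X$ by $X'\cup P$ if $X'$ meets $P$, and by $X'$ otherwise.
- Answer $X'\subseteq X$ by $(X'\setminus P)\cup(Y\cap P)$ if $X'$ meets $P$, and by $X'$ otherwise.

Let $X\sim_3Y$.

- Answer $X'\supseteq X$ by $X'$ if $P\subseteq X'$ or $Y=\emptyset$, and by $Y\cup(X'\setminus P)$ otherwise.
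- Answer $X'\subseteq X$ by $X'$ if $P\subseteq X'$, and by $X'\setminus P$ otherwise.

Nonempty supersets receive nonempty answers. For $\sim_2$ and $\sim_4$, copy the move when $X=Y$, and otherwise use these answers. Downskilling cannot introduce $t$, and upskilling cannot remove it.

This completes the induction. Finite covers turn the structures into finite models. ∎

**Theorem 19.** *In each setting of Theorem 16, the following are equivalent for a skill language $\mathcal L$.*

1. *$\mathcal L$ is ample.*
2. *$\mathcal L$ expresses every invariant property definable in $\mathrm{MSO}_1$.*
3. *$\mathcal L^\downarrow$ expresses every invariant property definable in $\mathrm{MSO}$.*

*Exactly 112 of the 2048 skill languages have these properties.*

*Proof.* Theorem 16 gives sufficiency, and Lemma 18 shows that $D,F,\boxplus,\boxminus$ are necessary.

A formula without $+,-,=$ is preserved by permutations of skills. With empty capabilities, it cannot distinguish $M_{\{\emptyset,\{s\}\}}$ from $M_{\{\emptyset,\{s'\}\}}$, or their finite covers. The formula $(=_{\{s\}})_aK_a\bot$ does distinguish them.

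For the count, $C,E,\equiv,\Box$ are optional, and there are seven nonempty selections from $+,-,=$. This gives $2^4\cdot7=112$. ∎

### 3.6 Two restrictions that are needed

Consider the sentence

$$\delta:=\exists x\exists y\,\Big(p(x)\wedge\neg p(y)\wedge\forall a\,\big(\exists z\,R_a(x,z)\leftrightarrow\exists z\,R_a(y,z)\big)\Big).$$

It is preserved by bisimulations between structures, since $Z$ and $\approx$ are total in both directions. Its only skill quantifier has two free world variables in its scope.

**Theorem 20.** *In either reading, $\delta$ is not equivalent over finite models to any formula of $\mathcal L_{\rm full}$.*

*Proof.* Fix $\chi\in\mathcal H_C$. Let $B$ be a set of $n$ skills, and let $\mathcal D$ be the set of downward closed subfamilies of $\wp(B)$ that contain $\emptyset$. Choosing sets in the middle layer shows that $|\mathcal D|\ge2^{\binom n{\lfloor n/2\rfloor}}$ for $n\ge2$.

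For $\mathcal A\subseteq\mathcal D$, define a finite structure $N_{\mathcal A}$ with domain $\mathcal D$ and empty capabilities. The atom $p$ holds on $\mathcal A$. For $X\ne\emptyset$, put $R_X=\{(\Delta,\Delta):X\in\Delta\}$. Distinct worlds differ on some $X$, so $\delta$ is false in $N_{\mathcal A}$.

The relation $R_X$ depends only on $X\cap B$ and on whether $X\subseteq B$. Let $\psi$ be a subformula of $\chi$ of quantifier depth $d$. By induction, using the splitting property, the dependence of $[\![\psi]\!]_C$ on $C$ is only through:

- the sets $C(a)\cap B$, for its free agents;
- the values $\|A\setminus B\|_{2^d}$, for the cells $A$ of those capabilities and the constants of $\chi$.

There are thus at most $c2^{kn}$ essentially different pairs $(\psi,C)$, where $c$ and $k$ depend only on $\chi$. The *summary* of $\mathcal A$ lists the pairs for which $\psi$ holds everywhere in $N_{\mathcal A}$ under $C$. There are at most $2^{c2^{kn}}$ summaries. For large $n$ this is less than $2^{|\mathcal D|}$, so two different sets $\mathcal A,\mathcal A'$ have the same summary.

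Let $N$ be the disjoint union of $N_{\mathcal A}$ and $N_{\mathcal A'}$, with $R_\emptyset$ made universal. By induction, each subformula keeps its truth value at each world, under every $C$. Knowledge operators whose skill sets are all nonempty stay within one summand. An operator with an empty skill set is universal, and equality of the summaries handles that case.

However, the two copies of a member of $\mathcal A\mathbin\triangle\mathcal A'$ make $\delta$ true in $N$. So $\chi$ is not equivalent to $\delta$. Finite covers transfer this conclusion to models. ∎

Our last result concerns the requirement that capabilities be admissible.

**Proposition 21.** *If updates use finite nonempty sets but capabilities may be infinite, then $(\cup_b)_aF_{\{a,c\}}\bot$ has no equivalent in $\mathcal L_{\rm full}$.*

*Proof.* Give $a,b,c$ skill sets $X_a,X_b,X_c$ whose eight cells are infinite, and give all other agents $\emptyset$. Put $Y=(X_a\cup X_b)\cap X_c$. Say that a set *almost includes* another if it omits only finitely many of its members.

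Let $\Delta$ consist of the sets that almost include none of $X_a,X_b,X_c$. Let $\Delta'$ consist of the members of $\Delta$ that do not almost include $Y$. Then $Y\in\Delta\setminus\Delta'$, so the formula distinguishes $M_\Delta$ from $M_{\Delta'}$.

During the evaluation of a formula of $\mathcal L_{\rm full}$, every capability differs finitely from one of $\emptyset,X_a,X_b,X_c$. A union or an intersection of such sets either almost includes one of $X_a,X_b,X_c$, or is almost included in an intersection of two of them. In the first case it belongs to neither family, and in the second it belongs to both. So the structures agree on $\mathcal L_{\rm full}$.

Their covers for the unrestricted reading are models that respect every relation $R_X$. These covers therefore give the required counterexample. ∎

## 4 Discussion

When agents' skill sets are drawn from the same family as the updates, the operators of [10] form a complete list in a precise sense. Over all models and over finite models:

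- Distributed knowledge, field knowledge, arbitrary upskilling, arbitrary downskilling and one update with constants express every invariant pointwise property. None of these five ingredients can be dropped.
- Further safe pointwise updates add no expressive power.
- The remaining invariant properties of $\mathrm{MSO}$ are obtained by storing and revisiting worlds, and some of them are beyond the full language.

Theorem 16 also holds for any equivalence that lies between $\Sigma$-bisimilarity and agreement on the relevant modal formulas with constants in $\Sigma$. So it does not depend on the details of Definition 2.

Liang and Wáng note that additional learning modalities might make validity harder [10]. In the presence of $D,F,\boxplus,\boxminus$, and under either of our readings, Theorem 10 shows that $\cup$, $\cap$ and $\setminus$ do not change its many-one degree. That translation preserves truth in each model, so it also applies to subclasses such as information systems, where every skill induces an equivalence relation.

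Several questions remain. Our covers do not preserve transitivity, so Theorem 16 does not give a characterization over information systems. We have treated reachability as a quantifier on formulas with one free world variable. It is open whether it can be admitted as a binary predicate, as it is for static common knowledge in [6]. Finally, Proposition 21 shows that finite updates of infinite capabilities behave differently, and we have no characterization for that semantics.
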